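\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Toe}{\mathcal T}
\newcommand{\Dir}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\euler}{\gamma_{\mathrm E}}

\title{Tight Factorization Norms for Differentially Private\\ Decaying Sums under Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best error that a factorization mechanism can achieve when it releases a decaying sum over a stream of length $T$. This error is governed by the $\gamma_2$ and $\gamma_F$ norms of a lower-triangular Toeplitz matrix $M_f$. For a general non-increasing weight $f$, Henzinger, Upadhyay, and Upadhyay (SODA 2024) proved upper and lower bounds that can differ by a factor of order $\log T$.

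We give one formula for both $\gamma_2(M_f)$ and $\gamma_F(M_f)/\sqrt T$, with an error term valid for every non-increasing $f$. It determines both norms up to an additive $o(1)$ for every convex weight and for sliding windows of length $o(T/\log T)$. For an arbitrary non-increasing weight it does so for all $T$ outside a set of logarithmic density zero. Under a mild condition it also determines the optimal variance up to an additive $o(1)$. For continual counting it shows that the third-order term is $\pi/(8\log T)$. This matches the lower bound of Henzinger, Kalinin, Upadhyay, and Upadhyay (2026), whose upper bound on that term was $O(\log^{-1/3}T)$.
\end{abstract}

\section{Introduction}

A statistic that tracks a changing system usually discounts the past. Given a weight function $f$ and a stream $x_1,\dots,x_T$, one reports $\sum_{i\le t}f(t-i+1)x_i$ at time $t$. Standard choices of $f$ are sliding windows, exponential decay and polynomial decay. When the stream is sensitive, the whole sequence of reports should be differentially private.

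Dwork et al.~\cite{DNPR} and Chan et al.~\cite{CSS} began the study of this problem with $f\equiv1$, known as continual counting. Bolot et al.~\cite{BFMNT} treated the three weights above. Henzinger, Upadhyay, and Upadhyay~\cite{HUU24} handled all non-increasing weights at once by bounding two factorization norms, and Henzinger and Upadhyay~\cite{HU25} gave a second general upper bound. For counting, the norms are now known up to $o(1)$~\cite{HKU25,HKUU26}. These works leave three gaps.
\begin{enumerate}
\item For general $f$, the lower bound of~\cite{HUU24} never exceeds $2/\sqrt3$, while the upper bounds can grow like $\log T$.
\item The arguments that are sharp up to $o(1)$ use the singular value decomposition of the counting matrix. No explicit decomposition is available for general weights.
\item Even for counting, the bounds on the optimal variance, which is the square of the norm, differ by a quantity of order $\log^{2/3}T$.
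\end{enumerate}
We address all three with one theorem.

\subsection{Main Result}\label{sec:main}

A \emph{decay function} is a non-increasing $f:\mathbb N_+\to[0,1]$ with $f(1)=1$. Let $M_f$ be the $T\times T$ matrix with $M_f[i,j]=f(i-j+1)$ for $i\ge j$ and zeros above the diagonal. We write $M_1$ for the counting matrix. The factorization norms are
\[
\gamma_2(A)=\min_{LR=A}\|L\|_{2\to\infty}\|R\|_{1\to2},\qquad
\gamma_F(A)=\min_{LR=A}\|L\|_F\|R\|_{1\to2},
\]
where $\|L\|_{2\to\infty}$ is the largest row norm and $\|R\|_{1\to2}$ is the largest column norm. Clearly $\gamma_F\le\sqrt T\gamma_2$. The main theorem of~\cite{HUU24} states that
\begin{equation}\label{eq:old}
\frac2{\sqrt{4-f(2)^2}}\le\gamma_2(M_f)\le\sum_{n=0}^{T-1}a_n^2,
\qquad\text{where}\quad \sum_{n\ge0} a_nz^n=\Big(\sum_{n\ge0} f(n+1)z^n\Big)^{1/2}.
\end{equation}

Logarithms are natural, $\euler$ is Euler's constant, and $\|u\|_1=\frac1{2\pi}\int_{-\pi}^\pi|u|$. Put
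\[
\ell=f(T),\qquad h(\theta)=\sum_{n=0}^{T-1}\big(f(n+1)-\ell\big)e^{\ii n\theta},\qquad
g(\theta)=h(\theta)+\frac{\ell}{1-e^{\ii\theta}}.
\]
Thus $g$ is the symbol of the weight that follows $f$ up to time $T$ and is constant afterwards. With $\theta_0=\pi e^{-\euler}/(4T)$, define
\[
\Lambda=\frac1\pi\int_{\theta_0}^\pi|g(\theta)|\,d\theta,\qquad
\Gamma=\sqrt{\Lambda^2+\frac{\ell^2}4},\qquad
\rho=\frac{1+\|h'\|_1}{T}.
\]

\begin{theorem}[Factorization norms of decaying sums]\label{thm:main}
There is an absolute constant $C$ such that, for every decay function $f$ and every $T\ge4$,
\[
\Gamma-C\big(\rho^{1/8}+\rho\big)\ \le\ \frac{\gamma_F(M_f)}{\sqrt T}\ \le\ \gamma_2(M_f)\ \le\
\Gamma+C\Big(\rho^{1/8}+\rho+\ell\,\frac{\log\log T}{\log^2T}\Big).
\]
\end{theorem}

The parameter $\rho$ measures how much $f$ is still changing at times comparable to $T$. It equals $1/T$ for counting, and Lemma~\ref{lem:rho} bounds it in general. From now on, a statement about $\gamma_*$ is asserted for both $\gamma_2(M_f)$ and $\gamma_F(M_f)/\sqrt T$. Let $S_f(T)=\sum_{n\le T}f(n)/n$.

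\begin{theorem}\label{thm:fixed}
Fix a decay function $f$ with limit $f_\infty$, and let $T\to\infty$.
\begin{enumerate}
\item We have $\gamma_*=\Lambda+o(1)$ for $T$ outside a set of logarithmic density zero.
\item If $f(n)-f(n+1)=O(1/n)$, no exceptional set is needed. This includes every convex $f$, and in that case $\gamma_*=\frac1\pi S_f(T)+c_f+o(1)$ for a constant $c_f$.
\item If $f(n)=f_\infty+O(\log^{-10}n)$, then $\gamma_*^2=\Lambda^2+f_\infty^2/4+o(1)$.
\end{enumerate}
\end{theorem}

For the standard weights we obtain explicit values. Let $\Dir_w(\theta)=\sum_{n=0}^{w-1}e^{\ii n\theta}$.

\begin{theorem}\label{thm:special}
Let $C^*=(\euler+\log(16/\pi))/\pi\approx0.7019$.
\begin{enumerate}
\item For continual counting,
\[
\gamma_*=\frac{\log T}\pi+C^*+\frac{\pi}{8\log T}+O\Big(\frac{\log\log T}{\log^2T}\Big).
\]
\item For the window $f(n)=\mathbf 1[n\le w]$, uniformly in $w\le T/\log T$,
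\[
\gamma_*=\|\Dir_w\|_1+O\big((w\log T/T)^{1/8}\big),\qquad\text{and}\qquad
0\le\|\Dir_w\|_1-\frac4{\pi^2}\log w\le1.
\]
\item For $f(n)=n^{-c}$ with fixed real $c>0$, $\gamma_*=\|\mathsf{Li}_c(e^{\ii\theta})\|_1+O(T^{-c'})$ for some $c'>0$. For $f(n)=\alpha^{1-n}$ with fixed $\alpha>1$, the same holds with $(1-e^{\ii\theta}/\alpha)^{-1}$ in place of the polylogarithm.
\end{enumerate}
\end{theorem}

When $\rho$ is large, a simpler argument still determines the leading term within a factor $4/\pi$.

\begin{theorem}\label{thm:all}
For every decay function $f$ and every $T\ge1$,
\[
\frac1\pi S_f(T)\le\gamma_*\le1+\frac4{\pi^2}S_f(T).
\]
Neither $1/\pi$ nor $4/\pi^2$ can be improved.
\end{theorem}

\subsection{Applications in Differential Privacy}\label{sec:dp}

Two streams are neighboring if they differ in one entry, by at most $\Delta$. For $\varepsilon,\delta\in(0,1)$ let $\sigma_{\varepsilon,\delta}=\sqrt{2\log(1.25/\delta)}/\varepsilon$. Each factorization $M_f=LR$ gives an instance of the factorization mechanism~\cite{LMHMR}.

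\begin{quote}
\textbf{Algorithm 1.} Before the stream starts, draw $z\sim\mathcal N\big(0,\sigma_{\varepsilon,\delta}^2\Delta^2\|R\|_{1\to2}^2LL^\top\big)$. At time $t$, output $\sum_{i\le t}f(t-i+1)x_i+z_t$.
\end{quote}

\begin{theorem}\label{thm:dp}
Algorithm 1 is $(\varepsilon,\delta)$-differentially private. Let $\Gamma^-$ and $\Gamma^+$ be the lower and upper bounds in Theorem~\ref{thm:main}. With the factorization constructed in the proof of that theorem,
\[
\max_t\mathbb E z_t^2\le(\sigma_{\varepsilon,\delta}\Delta\Gamma^+)^2,\qquad
\mathbb E\|z\|_\infty\le\sigma_{\varepsilon,\delta}\Delta\Gamma^+\sqrt{2\log(2T)}.
\]
With any factorization, $\frac1T\mathbb E\|z\|_2^2\ge(\sigma_{\varepsilon,\delta}\Delta\max\{\Gamma^-,0\})^2$.
\end{theorem}

For counting, the optimal maximum variance and the optimal mean variance of this mechanism are therefore both
\[
\sigma_{\varepsilon,\delta}^2\Delta^2\Big[\Big(\frac{\log T}\pi+C^*\Big)^2+\frac14+o(1)\Big].
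\]

\noindent\textbf{Comparison with prior work.}

(A) \emph{General weights.} The square root factorization~\cite{HUU24} and the group algebra factorization~\cite{HU25} come without matching lower bounds. Whenever $\rho\to0$, Theorem~\ref{thm:main} gives the optimum over all factorizations up to $o(1)$.

(B) \emph{Sliding windows.} The lower bound in~\cite{HU25} is $\frac1\pi\log w+O(1)$. For $w=o(T/\log T)$, Theorem~\ref{thm:special} gives the value up to $o(1)$, with leading coefficient $4/\pi^2$.

(C) \emph{Counting.} Henzinger, Kalinin, Upadhyay, and Upadhyay~\cite[Theorems 1.1 and 1.2]{HKUU26} proved
\[
\frac\pi{8\log T}-O(\log^{-2}T)\le\gamma_*-\frac{\log T}\pi-C^*\le O(\log^{-1/3}T).
\]
They describe this as a partial answer to their question (Q2). Theorem~\ref{thm:special} shows that their lower bound is asymptotically exact. Section~\ref{sec:compare} lists the ideas that we take from these papers.

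\section{Useful Preliminaries and Results}

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Implied constants are absolute, except in statements about a fixed $f$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$.

\subsection{Factorization norms}

We use the following standard facts. If a real matrix satisfies $A[i,j]=\langle u_i,v_j\rangle$ in a real or complex Hilbert space, then $\gamma_2(A)\le\max\|u_i\|\max\|v_j\|$. In particular, $\gamma_2(A)\le\sqrt T\max|A[i,j]|$. Also, $\gamma_2$ is a norm and is submultiplicative under entrywise products.

If $\|U\|\le1$ and $\sum_jv_j^2=T$, then
\begin{equation}\label{eq:dual}
\frac{\gamma_F(A)}{\sqrt T}\ge\frac1T\sum_jv_j\,(U^\top A)[j,j].
\end{equation}
Indeed, $\operatorname{Tr}(U^\top LR\operatorname{diag}v)\le\|L\|_F\|R\operatorname{diag}v\|_F\le\sqrt T\|L\|_F\|R\|_{1\to2}$.

\begin{lemma}\label{lem:kernel}
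Let $E\in C^1([0,1]^2)$ be real, with $|E|\le a$ and $\int_0^1|\partial_2E(x,\tilde x)|^2d\tilde x\le b^2$ for all $x$. Then the matrix $(E(i/T,j/T))_{i,j}$ has $\gamma_2$ norm $O(a+\sqrt{ab})$.
\end{lemma}
\begin{proof}
Assume $a>0$ and put $\lambda=1+b/a$. Give the Sobolev space $H^1[0,1]$ the Hilbert norm $\|u\|^2=\lambda\int u^2+\lambda^{-1}\int u'^2$. Since $u(x)^2\le\int u^2+2\int|uu'|\le2\|u\|^2$, each point evaluation is the inner product with a vector of norm at most $\sqrt2$. Finally, $\|E(x,\cdot)\|^2\le a^2+2ab$.
\end{proof}

\subsection{Toeplitz matrices}

For a function $u$ on the circle with real Fourier coefficients $u_n$, let $\Toe(u)[i,j]=u_{i-j}$ for $1\le i,j\le T$. Then $\|\Toe(u)\|\le\|u\|_\infty$. Splitting $u$ into two factors of modulus $|u|^{1/2}$ in the integral for $u_{i-j}$ gives a factorization in which \emph{every} row and column vector has squared norm $\|u\|_1$. Hence
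\begin{equation}\label{eq:toep}
\gamma_2(\Toe(u))\le\|u\|_1,\qquad
\gamma_2\Big(\big((i-j)u_{i-j}\big)_{i,j}\Big)\le\frac{\operatorname{Var}(u)}{2\pi}.
\end{equation}
Here $\operatorname{Var}$ is total variation on the circle, and the second bound is the same argument applied to the measure $du$.

For a trigonometric polynomial $u$ we also have
\begin{equation}\label{eq:carlson}
\|u\|_1\lesssim T^{-1/2}\Big(\sum_n|u_n|^2\Big)^{1/2}+T^{1/2}\Big(\sum_n|u_n-u_{n-1}|^2\Big)^{1/2}.
\end{equation}
To see this, apply Cauchy--Schwarz and Parseval to $u$ on $|\theta|\le1/T$, and to $(1-e^{\ii\theta})u$ elsewhere.

The counting matrix has the singular value decomposition $M_1=\sum_{k=1}^T\sigma_k\mathbf s_k\mathbf c_k^\top$ (see~\cite[Lemma 2.3]{HKUU26}), where
\[
\vartheta_k=\frac{(2k-1)\pi}{2T+1},\quad
\sigma_k=\frac1{2\sin(\vartheta_k/2)}\asymp\frac Tk,\quad
\mathbf s_k(j)=\frac{2\sin(j\vartheta_k)}{\sqrt{2T+1}},\quad
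\mathbf c_k(j)=\frac{2\cos((j-\frac12)\vartheta_k)}{\sqrt{2T+1}}.
\]

\subsection{The symbol of a decay function}

Note that $M_f=\ell M_1+\Toe(h)$ and $\rho\ge1/T$. Write $d_n=f(n)-f(n+1)\ge0$.

\begin{lemma}\label{lem:symbol}
We have $\|h\|_\infty\lesssim\rho T$. For $0<|\theta|\le\pi$,
\[
|g(\theta)-\ii\ell/\theta|\lesssim\rho T,\qquad \ell/|\theta|\le|g(\theta)|\le\pi/|\theta|.
\]
Consequently $\frac\ell\pi\log T\le\Lambda\lesssim\log T$ and $\Gamma=\Lambda+\ell^2/(8\Lambda)+O(\ell/\log^3T)$.
\end{lemma}
\begin{proof}
The function $h$ has mean $1-\ell$ and variation $2\pi\|h'\|_1$, and $(1-e^{\ii\theta})^{-1}-\ii/\theta$ is bounded. This gives the first two estimates. Next, $(1-e^{\ii\theta})g(\theta)=1-\sum_{n<T}d_ne^{\ii n\theta}$ has modulus in $[\ell,2]$, because $\sum_{n<T}d_n=1-\ell$. Use $2|\theta|/\pi\le|1-e^{\ii\theta}|\le|\theta|$, integrate, and expand the square root.
\end{proof}

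\section{Proofs of Results in Sections~\ref{sec:main} and~\ref{sec:dp}}

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

We apply \eqref{eq:dual} with a matrix $U$ that follows the singular vectors of $M_1$ at low frequencies and the phase of $g$ at high frequencies.

\paragraph{The witness.}
Let $K=\max\{1,\lfloor\rho^{-1/2}\rfloor\}$, so $K\le\sqrt T\le T/2$. Let $\beta=\pi K/T$ and $\Lambda_\beta=\frac1\pi\int_\beta^\pi|g|>0$. Put $\omega=g/|g|$ where $\beta\le|\theta|\le\pi$ and $g\ne0$, and put $\omega=0$ elsewhere. The matrix $\Omega=\Toe(\omega)$ is real because $\omega(-\theta)=\overline{\omega(\theta)}$. In this subsection, sums over $k$ run from $1$ to $K$. Define
\[
P=\sum_k\mathbf s_k\mathbf s_k^\top,\qquad Q=\sum_k\mathbf c_k\mathbf c_k^\top,\qquad
U=\sum_k\mathbf s_k\mathbf c_k^\top+(I-P)\Omega(I-Q).
\]
The two parts of $U$ are contractions with orthogonal row spaces and orthogonal ranges. So $\|U\|\le1$. Expanding,
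\begin{align}
U^\top M_f&=\ell\sum_k\sigma_k\mathbf c_k\mathbf c_k^\top+\Omega^\top M_f+F,\label{eq:expand}\\
F&=\sum_k\mathbf c_k\mathbf s_k^\top\Toe(h)-\Omega^\top PM_f-Q\Omega^\top(I-P)M_f.\notag
\end{align}

Let $\mathbf x$ be $\mathbf s_k$ or $\mathbf c_k$, with $k\le K$. Summing geometric series gives $|\sum_j\mathbf x(j)e^{\ii j\theta}|\lesssim T^{-1/2}/(|\theta|-\vartheta_k)$ on the support of $\omega$. Since $\beta-\vartheta_k\ge\pi(K-k+\frac12)/T$, Parseval's identity yields
\[
\|\Omega\mathbf x\|+\|\Omega^\top\mathbf x\|\lesssim(K-k+1)^{-1/2}.
\]
By Lemma~\ref{lem:symbol}, $\|\Toe(h)\|\lesssim\rho T$. Hence $\|M_f^\top\mathbf s_k\|\lesssim T/k+\rho T$ and $\|(I-P)M_f\|\lesssim T/K+\rho T$. Each of the three terms of $F$ is a sum of $K$ matrices of rank at most one, and therefore
\begin{equation}\label{eq:F}
\frac{\|F\|_*}T\lesssim K\rho+\sum_k\frac{1/k+\rho}{\sqrt{K-k+1}}\lesssim K\rho+\frac{\log(2K)}{\sqrt K}.
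\end{equation}

\paragraph{The diagonal.}
In $\Lambda_\beta=\frac1{2\pi}\int\bar\omega g$, substitute $\frac1{1-z}=\sum_{n=0}^{T-j}z^n+\frac{z^{T-j+1}}{1-z}$ with $z=e^{\ii\theta}$. This gives
\begin{equation}\label{eq:diag}
(\Omega^\top M_f)[j,j]=\sum_{n=0}^{T-j}\omega_n(\ell+h_n)=\Lambda_\beta-\ell e_j-\sum_{n>T-j}\omega_nh_n,
\end{equation}
where $e_j$ is the Fourier coefficient of $\bar\omega/(1-e^{\ii\theta})$ with index $j-T-1$. By Bessel's inequality, $\sum_je_j^2\lesssim1/\beta\lesssim T/K$.

The main part of the $j$th diagonal entry of \eqref{eq:expand} is thus
\[
p_j=\Lambda_\beta+\ell\sum_k\sigma_k\mathbf c_k(j)^2
=p^*+\ell\sum_k\lambda_k\cos((2j-1)\vartheta_k),
\]
where $\lambda_k=2\sigma_k/(2T+1)$ and $p^*=\Lambda_\beta+\ell\sum_k\lambda_k$. Let $\Pi=(\frac1T\sum_jp_j^2)^{1/2}$ and choose $v_j=p_j/\Pi$. The mean of the $p_j$ is $\Lambda_\beta+\frac\ell T\sum_k\sigma_k\ge p^*$, so $\Pi\ge p^*$. It follows that
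\[
0\le v_j\le2,\qquad|v_{j+1}-v_j|\le2\beta.
\]

We bound the two remainders in \eqref{eq:diag}. Cauchy--Schwarz gives $\frac1T\sum_jv_j|e_j|\lesssim K^{-1/2}$. For $1\le n<T$, let $m_n$ be the average of the last $n$ entries of $v$. Then $0\le m_n\le2$ and $|m_{n+1}-m_n|=|v_{T-n}-m_n|/(n+1)\le2\beta$. Extend this sequence linearly to zero over $T$ steps on each side. By \eqref{eq:carlson}, the polynomial $m=\sum m_ne^{\ii n\theta}$ has $\|m\|_1\lesssim K$. Young's convolution inequality gives
\[
\frac1T\Big|\sum_jv_j\sum_{n>T-j}\omega_nh_n\Big|
=\frac1T\Big|\sum_n\omega_n\,(nh_n)\,m_n\Big|
\le\frac{\|\omega\|_\infty\|h'\|_1\|m\|_1}T\lesssim K\rho.
\]
Also $|\sum_jv_jF[j,j]|\le2\|F\|_*$. So \eqref{eq:dual} and \eqref{eq:F} imply
\begin{equation}\label{eq:lower}
\frac{\gamma_F(M_f)}{\sqrt T}\ge\Pi-O\Big(K\rho+\frac{\log(2K)}{\sqrt K}\Big).
\end{equation}

\paragraph{The value of $\Pi$.}
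We have
\[
\lambda_k=\frac1{\pi(k-\frac12)}+O(1/T),\qquad
\sum_k\frac1{k-\frac12}=\log(4Ke^{\euler})+O(1/K).
\]
By Lemma~\ref{lem:symbol}, $\Lambda-\Lambda_\beta=\frac\ell\pi\log(\beta/\theta_0)+O(K\rho)$, and $\beta/\theta_0=4Ke^{\euler}$. Hence $p^*=\Lambda+O(1/K+K\rho)$. The angle $(2j-1)\vartheta_k$ differs from $(2k-1)(j-\frac12)\pi/T$ by $O(k/T)$. Uniformly in $j$, then,
\[
p_j=\Lambda+\frac\ell\pi\sum_k\frac{\cos\big((2k-1)(j-\frac12)\pi/T\big)}{k-\frac12}+O(1/K+K\rho).
\]
Since $2k-1<T$, these cosines are orthogonal on $\{1,\dots,T\}$, with mean zero and mean square $\frac12$. As $\sum_k(k-\frac12)^{-2}=\pi^2/2-O(1/K)$, the displayed main term has mean square $\Gamma^2-O(\ell^2/K)$. Because $\Gamma\ge\ell/2$, we get $\Pi=\Gamma+O(1/K+K\rho)$. With our choice of $K$, the total error in \eqref{eq:lower} is $O(\rho^{1/8}+\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

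We split $M_f$ into a smoothed counting matrix and a Toeplitz matrix with a bounded symbol. Rescaling the second part makes the $i$th row and column vectors equally long. Changing the time variable in the first part makes this length independent of $i$. We then show that both changes can be undone at a small cost.

\paragraph{Splitting the matrix.}
For $s\ge1$ and $0<|\theta|\le\pi$, let
\[
G(\theta)=g(\theta)-\frac{\ii\ell e^{-s|\theta|}}\theta
=h(\theta)+\ell\Big(\frac1{1-e^{\ii\theta}}-\frac\ii\theta\Big)+\ii\ell\,\frac{1-e^{-s|\theta|}}\theta,
\qquad H=\|G\|_1.
\]
The last fraction is bounded by $s$ and is monotone on each side of zero. So
\begin{equation}\label{eq:G}
\|G\|_\infty+\operatorname{Var}(G)\lesssim\rho T+\ell s.
\end{equation}
The principal value Fourier coefficients of $(1-e^{\ii\theta})^{-1}$ are $\mathbf 1[n\ge0]-\frac12$. Therefore
\begin{equation}\label{eq:split}
M_f=\ell A+\Toe(G),\qquad
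A[i,j]=\frac12+\frac1\pi\int_0^\pi e^{-s\theta}\,\frac{\sin((i-j)\theta)}\theta\,d\theta.
\end{equation}

We first dispose of two cases. With $s=T$, Lemma~\ref{lem:kernel} gives $\gamma_2(A)\lesssim1$. Splitting the integral for $H$ at $\theta_0$ and using \eqref{eq:G} gives $H\le\Lambda+O(1+\rho)$. This proves the upper bound when $\rho$ exceeds any fixed positive constant. If $\ell=0$, then $\gamma_2(M_f)\le\|h\|_1=\Lambda+O(\rho)$.

So assume that $\ell>0$ and that $\rho$ is below a small absolute constant. Then $T\ge1/\rho$ is large. Set
\[
\eta=\max\{\rho^{1/8},\log^{-2}T\},\qquad\tau=\eta^6,\qquad s=2\tau T,\qquad
\Err=\rho^{1/8}+\ell\,\frac{\log\log T}{\log^2T}.
\]
Note that $s\ge\sqrt T$ and $\ell\eta\le\Err$.

We next estimate $H$. On $(0,\pi]$, the function $|g|-|G|-\ell e^{-s\theta}/\theta$ is $O(\rho T)$ by Lemma~\ref{lem:symbol}. It is also $O(e^{-s\theta}/\theta)$ by the triangle inequality. The geometric mean of these bounds has integral $O(\sqrt{\rho T/s})=O(\rho^{1/8})$. Moreover, $\int_0^{\theta_0}|G|\lesssim\rho+\ell\tau$, and
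\[
\int_{\theta_0}^\pi\frac{e^{-s\theta}}\theta\,d\theta=-\log(s\theta_0)-\euler+O(\tau)=\log\frac2{\pi\tau}+O(\tau).
\]
Lemma~\ref{lem:symbol} also gives $|G|\ge\ell(1-e^{-s\theta})/\theta\ge\ell s/(1+s\theta)$. Together, these show
\begin{equation}\label{eq:H}
H=\Lambda-\frac\ell\pi\log\frac2{\pi\tau}+O(\Err),\qquad H\ge\frac\ell{2\pi}\log T.
\end{equation}

\paragraph{The change of time and the rescaling.}
On $J=[\eta,\frac\pi2-\eta]$ define
\[
b(y)=\frac1\pi\log\cot y,\qquad W=\sqrt{H^2+\ell^2b^2},\qquad
\psi=\frac\pi\ell(W-H),\qquad Z=\int_Je^{-\psi}.
\]
On this interval $|b|\lesssim\log\log T$, $|b'|\lesssim\eta^{-1}$ and $|b''|\lesssim\eta^{-2}$. By \eqref{eq:H},
\begin{equation}\label{eq:psi}
0\le\psi\le\frac{\pi\ell b^2}{2H}\lesssim1,\qquad\frac{\ell|b|}H\lesssim1,\qquad|\psi'|\le\pi|b'|.
\end{equation}
Define an increasing bijection $y:[0,1]\to J$ by $\int_\eta^{y(x)}e^{-\psi}=Zx$, so that $y'=Ze^{\psi(y)}$. Put
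\[
t(x)=\tau y'(x),\qquad\varphi(x)=\exp\Big(\frac12\operatorname{arsinh}\frac{\ell\,b(y(x))}H\Big).
\]
Then $H\varphi^{\pm2}=W(y)\pm\ell b(y)$. The chain rule and \eqref{eq:psi} give
\begin{equation}\label{eq:reg}
y'\asymp1,\qquad|y''|\lesssim\eta^{-1},\qquad\varphi\asymp1,\qquad|\varphi'|+|\varphi''|\lesssim\eta^{-2}.
\end{equation}

\paragraph{The factorization.}
Writing $y=y(x)$ and $t=t(x)$, define two square-summable sequences indexed by the odd integers $m\ge1$:
\[
\mathbf l(x)=\Big(\frac{2e^{-mt}\sin my}{\sqrt{\pi m}}\Big)_m,\qquad
\mathbf r(x)=\Big(\frac{2e^{-mt}\cos my}{\sqrt{\pi m}}\Big)_m.
\]
Let $\tilde y=y(\tilde x)$ and $\tilde t=t(\tilde x)$. The imaginary part of $\sum_{m\text{ odd}}\zeta^m/m=\frac12\log\frac{1+\zeta}{1-\zeta}$ gives
\begin{equation}\label{eq:inner}
\langle\mathbf l(x),\mathbf r(\tilde x)\rangle
=\frac1\pi\arctan\frac{\sin(y-\tilde y)}{\sinh(t+\tilde t)}
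+\frac1\pi\arctan\frac{\sin(y+\tilde y)}{\sinh(t+\tilde t)}.
\end{equation}
The real part shows that $\|\mathbf l(x)\|^2$ and $\|\mathbf r(x)\|^2$ are, respectively,
\begin{equation}\label{eq:norms}
\frac1\pi\log\coth t\mp\frac1{2\pi}\log\frac{\sinh^2t+\cos^2y}{\sinh^2t+\sin^2y}
=\frac1\pi\log\frac1t\mp b(y)+O(\tau^2/\eta^2).
\end{equation}

Let $x_i=i/T$, $B[i,j]=\langle\mathbf l(x_i),\mathbf r(x_j)\rangle$ and $\Phi=\operatorname{diag}(\varphi(x_i))$. Consider
\[
\widetilde M=\ell B+\Phi\,\Toe(G)\,\Phi^{-1}.
\]
Factor $\ell B$ using the vectors $\sqrt\ell\,\mathbf l(x_i)$ and $\sqrt\ell\,\mathbf r(x_j)$. Factor $\Toe(G)$ as in \eqref{eq:toep} and rescale by $\Phi$ and $\Phi^{-1}$. The direct sum factors $\widetilde M$. By \eqref{eq:norms}, its $i$th row and column vectors have squared norms
\[
\frac\ell\pi\log\frac1t\mp\ell b+(W\pm\ell b)+O(\ell\eta)
=H+\frac\ell\pi\log\frac1{\tau Z}+O(\ell\eta).
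\]
Here the functions are evaluated at $x_i$ or $y(x_i)$, and we used $t=\tau Ze^\psi$ and $\frac\ell\pi\psi=W-H$. The main term no longer depends on $i$.

The Fourier series $b(y)=\frac2\pi\sum_{m\text{ odd}}\cos(2my)/m$ gives $\int_0^{\pi/2}b^2=\pi/8$. By Jensen's inequality and \eqref{eq:psi},
\[
\log\frac1Z\le\log\frac1{|J|}+\frac1{|J|}\int_J\psi\le\log\frac2\pi+\frac{\pi\ell}{8H}+O(\eta).
\]
Combining this with \eqref{eq:H}, we obtain
\begin{equation}\label{eq:tilde}
\gamma_2(\widetilde M)\le\Lambda+\frac{\ell^2}{8H}+O(\Err)=\Gamma+O(\Err).
\end{equation}
The last step uses Lemma~\ref{lem:symbol} and $|\ell^2/H-\ell^2/\Lambda|\lesssim|\Lambda-H|/\log^2T\lesssim\Err$, which holds because $\log(1/\tau)\le12\log\log T$.

It remains to prove $\gamma_2(M_f-\widetilde M)\lesssim\Err$. By \eqref{eq:split}, this difference is the sum of $\ell(A-B)$ and $\Toe(G)-\Phi\Toe(G)\Phi^{-1}$.

\paragraph{Undoing the change of time.}
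Extending the integral in \eqref{eq:split} to $(0,\infty)$ changes $A$ by at most $\sqrt Te^{-s}\lesssim\eta$ in $\gamma_2$ norm. After this change, $A-B$ has entries $E(x_i,x_j)$, where
\[
E(x,\tilde x)=\frac12+\frac1\pi\arctan\xi-\langle\mathbf l(x),\mathbf r(\tilde x)\rangle,\qquad\xi=\frac{x-\tilde x}{2\tau}.
\]
Since $\sin(y+\tilde y)\ge\sin2\eta$, the second term of \eqref{eq:inner} is $\frac12+O(\tau/\eta)$. For $x\ne\tilde x$, the first term is $\frac1\pi\arctan(\kappa\xi)$, where $\kappa$ is the ratio of
\[
\frac{\sin(y-\tilde y)}{x-\tilde x}\qquad\text{to}\qquad\frac{\sinh(t+\tilde t)}{2\tau}.
\]
By \eqref{eq:reg}, both quantities are $\asymp1$ and equal $y'(x)+O(|x-\tilde x|/\eta+\tau^2)$. Hence $\kappa\asymp1$ and $|\kappa-1|\lesssim\tau|\xi|/\eta+\tau^2$, so
\[
|\arctan(\kappa\xi)-\arctan\xi|\lesssim\frac{|\kappa-1||\xi|}{1+\xi^2}\lesssim\frac\tau\eta.
\]
Thus $|E|\lesssim\tau/\eta$ everywhere.

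Each of the three arctangents in $E$ has the form $\arctan(X/Y)$, where $|X|\gtrsim|x-\tilde x|$, $Y\asymp\tau$, and $X,Y$ have bounded derivatives in $\tilde x$. For the term with $y+\tilde y$, this uses $\sin(y+\tilde y)\ge|\sin(y-\tilde y)|$. It follows that $|\partial_2E|\lesssim(\tau+|x-\tilde x|)^{-1}$, and so $\int|\partial_2E|^2d\tilde x\lesssim1/\tau$. Lemma~\ref{lem:kernel} now gives
\[
\gamma_2(\ell(A-B))\lesssim\ell\big(\eta+\tau/\eta+\tau^{1/4}\eta^{-1/2}\big)\lesssim\ell\eta\le\Err.
\]

\paragraph{Undoing the rescaling.}
The $(i,j)$ entry of $\Phi\Toe(G)\Phi^{-1}-\Toe(G)$ is
\[
\frac{(i-j)G_{i-j}}T\ \cdot\ \int_0^1\varphi'\big(x_j+r(x_i-x_j)\big)\,dr\ \cdot\ \frac1{\varphi(x_j)}.
\]
Regard this as an entrywise product of three matrices. The first has $\gamma_2$ norm $O(\rho+\ell\tau)$, by \eqref{eq:toep} and \eqref{eq:G}. The second has norm $O(\eta^{-2})$, by Lemma~\ref{lem:kernel} and \eqref{eq:reg}. The third has norm $O(1)$. The product therefore has norm $O(\rho^{3/4}+\ell\eta^4)=O(\Err)$.

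With \eqref{eq:tilde}, this proves $\gamma_2(M_f)\le\Gamma+O(\Err)$. Each estimate came from a factorization, and the direct sum of these, each balanced between its two factors, is the required factorization of $M_f$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

We first bound $\rho$. Let $\mu(T)=\frac1T\sum_{n\le T}(f(n)-f(T))=\frac1T\sum_{n<T}nd_n$.

\begin{lemma}\label{lem:rho}
For $T\ge4$,
\[
\rho\lesssim\frac1T+\min\Big\{\mu(T)\log T,\ \Big(\frac1T\sum_{n<T}n^2d_n^2\Big)^{1/2}\Big\}.
\]
\end{lemma}
\begin{proof}
We have $h=\sum_{w<T}d_w\Dir_w$. Bernstein's inequality gives $\|\Dir_w'\|_1\le w\|\Dir_w\|_1\lesssim w\log T$, which proves the first bound. For the second, apply \eqref{eq:carlson} to $u_n=nh_n$. Here $|u_n|\le T|h_n|$, and the only nonzero differences are $u_n-u_{n-1}=h_{n-1}-nd_n$ for $1\le n<T$. Since $h_{n-1}=\sum_{n\le w<T}d_w$, the dual Hardy inequality gives $\sum h_n^2\le4\sum_{n<T}n^2d_n^2$.
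\end{proof}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:symbol}, $\gamma_*=\Lambda+o(1)$ along any sequence on which $\rho\to0$.

\emph{Part 1.} We have $\sum_T\mu(T)/T=\sum_nnd_n\sum_{T>n}T^{-2}\le1$. Choose positive $\epsilon_T\to0$ with $\sum_T\mu(T)/(T\epsilon_T)<\infty$, and let $\mathcal B=\{T:\mu(T)\log T>\epsilon_T\}$. Outside $\mathcal B$, Lemma~\ref{lem:rho} gives $\rho\to0$. Also $\sum_{T\in\mathcal B}1/(T\log T)<\infty$. By Kronecker's lemma, $\sum_{T\in\mathcal B,\,T\le X}1/T=o(\log X)$, which says that $\mathcal B$ has logarithmic density zero.

\emph{Part 2.} If $d_n=O(1/n)$, then $\frac1T\sum_{n<T}n^2d_n^2=O(\mu(T))$. This tends to zero because $f$ converges, so $\rho\to0$.

Now let $f$ be convex. Then $d_n$ is non-increasing, so $nd_n\le1$. For $1/T\le\theta\le1$ put $N=\lceil1/\theta\rceil$. We have
\[
(1-e^{\ii\theta})g(\theta)-f(N)=\sum_{n<N}d_n(1-e^{\ii n\theta})-\sum_{N\le n<T}d_ne^{\ii n\theta}.
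\]
Summation by parts bounds the last sum by $\pi d_N/\theta$. Hence
\[
\Big||g(\theta)|-\frac{f(N)}\theta\Big|\lesssim1+\sum_{n<1/\theta}nd_n+\frac{d_N}{\theta^2}.
\]
The right side does not depend on $T$ and has integral at most $3$ over $(0,1)$. Also, $g$ converges as $T\to\infty$, uniformly away from $\theta=0$. By dominated convergence,
\[
\int_{1/T}^\pi|g|-\sum_{n=2}^Tf(n)\log\frac n{n-1}
\]
has a finite limit. The sum differs from $S_f(T)$ by a convergent sequence. Finally, $\int_{\theta_0}^{1/T}|g|=\ell\log(4e^{\euler}/\pi)+O(\rho)$ converges. So $\Lambda-S_f(T)/\pi$ converges.

\emph{Part 3.} Here $\mu(T)=O(\log^{-10}T)$, so $\rho=O(\log^{-9}T)$ and $\gamma_*=\Gamma+o(1/\log T)$. Square this and use $\Gamma=O(\log T)$ and $\ell\to f_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:special}}

For counting, $h=0$, $\ell=1$ and $\rho=1/T$. Also $\Lambda=\frac1\pi\log\cot(\theta_0/4)=\frac{\log T}\pi+C^*+O(T^{-2})$. Part 1 follows from Theorem~\ref{thm:main} and the expansion of $\Gamma$ in Lemma~\ref{lem:symbol}.

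For a window, $\ell=0$, $h=\Dir_w$ and $\mu(T)=w/T$. Thus $\rho\lesssim w\log T/T$ and $\Gamma=\|\Dir_w\|_1+O(\rho)$. Szeg\H{o}'s formula for the Lebesgue constants~\cite{Sze} reads
\[
\|\Dir_w\|_1=\frac2\pi\int_0^{\pi/2}\frac{|\sin wx|}{\sin x}\,dx
=\frac{16}{\pi^2}\sum_{k\ge1}\frac1{4k^2-1}\sum_{j=1}^{wk}\frac1{2j-1}.
\]
It follows from $|\sin x|=\frac8\pi\sum_k\frac{\sin^2kx}{4k^2-1}$ and $\int_0^{\pi/2}\frac{\sin^2nx}{\sin x}dx=\sum_{j\le n}\frac1{2j-1}$. The inner sum is at least $\frac12\log w$, and it exceeds its value at $w=1$ by at most $\frac12\log w$. Since $\sum_k(4k^2-1)^{-1}=\frac12$ and $\|\Dir_1\|_1=1$, Part 2 follows.

In Part 3, let $g_\infty=\sum_{n\ge0}f(n+1)e^{\ii n\theta}=\sum_{w\ge1}d_w\Dir_w$. Then
\[
\big|\Gamma-\|g_\infty\|_1\big|\le\big|\Gamma-\|h\|_1\big|+\|g_\infty-h\|_1
\lesssim\ell\log T+\rho+\sum_{w\ge T}d_w\log w.
\]
For both weights, every term on the right is polynomially small in $T$; for $\rho$, use Lemma~\ref{lem:rho}. Now apply Theorem~\ref{thm:main}. \qed

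\subsection{Proof of Theorem~\ref{thm:all}}

On $\{1,\dots,T\}$, every decay function is a convex combination of windows of lengths $w\le T$. For a window, \eqref{eq:toep} gives $\gamma_2\le\|\Dir_w\|_1\le1+\frac4{\pi^2}\sum_{n\le w}\frac1n$. The upper bound follows by convexity.

For the lower bound, take $v_j=1$ and $U[i,j]=1/(\pi(i-j+\frac12))$ in \eqref{eq:dual}. This matrix is a contraction, since its symbol is $\ii e^{-\ii\theta/2}$ on $(0,2\pi)$. We obtain
\[
\frac{\gamma_F(M_f)}{\sqrt T}\ge\frac1\pi\sum_{n=1}^Tf(n)\,\frac{1-(n-1)/T}{n-\frac12}.
\]
For a window, the sum is at least $\sum_{n\le w}(n-\frac12)^{-1}-1\ge\sum_{n\le w}\frac1n$. By linearity it is at least $S_f(T)$ for every $f$.

By Theorem~\ref{thm:special}, counting attains the constant $1/\pi$ asymptotically, and the window of length $\lfloor\sqrt T\rfloor$ attains $4/\pi^2$. \qed

\begin{remark}
The linear term $\rho$ in the lower bound of Theorem~\ref{thm:main} cannot be dropped. For the window $w=T-1$, the matrix $M_f$ differs from $M_1$ in one entry, so $\gamma_*=\frac1\pi\log T+O(1)$. But $\Gamma=\frac4{\pi^2}\log T+O(1)$, and $\rho=O(\log T)$.
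\end{remark}

\subsection{Proof of Theorem~\ref{thm:dp}}

The output is distributed as $L(Rx+z')$, where $z'\sim\mathcal N(0,\sigma_{\varepsilon,\delta}^2\Delta^2\|R\|_{1\to2}^2I)$. The map $x\mapsto Rx$ has $\ell_2$-sensitivity $\Delta\|R\|_{1\to2}$. Adding Gaussian noise of standard deviation $\sigma_{\varepsilon,\delta}$ times the sensitivity is $(\varepsilon,\delta)$-differentially private, and post-processing preserves this~\cite{DR}.

The variance of $z_t$ is $\sigma_{\varepsilon,\delta}^2\Delta^2\|R\|_{1\to2}^2$ times the squared norm of row $t$ of $L$. The error bounds follow from Theorem~\ref{thm:main} and the standard bound on the expected maximum of $2T$ Gaussian variables. \qed

\section{Detailed Comparison with Prior Work}\label{sec:compare}

\subsection{Comparison with bounds for general weights}

Bennett~\cite{Ben} showed that the Schur multiplier norm of an infinite Toeplitz matrix is the total variation norm of the measure whose Fourier coefficients are its entries. For a fixed $f$ with $\sum f(n)/n<\infty$, this already identifies $\lim_T\gamma_2(M_f)$ as $\|g_\infty\|_1$. Parts 2 and 3 of Theorem~\ref{thm:special} add rates, the statement for $\gamma_F$, and uniformity in $w$. When $\sum f(n)/n=\infty$ the limit is infinite, and Bennett's theorem gives no asymptotics.

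The bound \eqref{eq:toep} is the easy half of his theorem, and the upper bound of~\cite{HU25} is its analogue on the $2T$th roots of unity. For counting, that bound and \eqref{eq:old} have additive constants $0.981$ and $1.066$~\cite{HKU25}, against the true value $0.702$. So neither is sharp up to $o(1)$ on the class of convex weights. Theorem~\ref{thm:all} uses only classical tools: Lebesgue constants, and a Hilbert matrix witness as in Kwapie\'n and Pe{\l}czy\'nski~\cite{KP}.

\subsection{Comparison with bounds for continual counting}

Our lower bound builds on~\cite[Theorem 1.2]{HKUU26}. That proof takes $U$ to be the polar factor of $M_1$ and takes $v$ proportional to the diagonal of $U^\top M_1$. The lower bound for counting, including the term $\pi/(8\log T)$, is theirs. Our addition is to combine the first $K$ singular pairs with the phase of $g$, which avoids a decomposition of $M_f$.

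The same paper observes that the spectral factors of $M_1$ have opposite deviations $\pm\frac1\pi\log\cot$, as in \eqref{eq:norms}. It cancels them by a diagonal normalization, following~\cite{HKU25}, and avoids the endpoints by padding, as our interval $J$ does. Our upper bound differs in two ways. We rescale only $\Toe(G)$, which almost commutes with the rescaling. We also change the time variable, which replaces the maximum of $b^2$ by its mean $\frac14$. This second step is what makes the two bounds meet. The preprint~\cite{Had} also concerns the counting matrix; we have not seen its results and make no comparison with them.

Our lower bounds apply to factorization mechanisms. For counting, lower bounds against all mechanisms that are tight up to constant factors appear in~\cite{BDL,HL}. We have not optimized the constant $C$, and we do not claim that our factorization is numerically better than earlier ones for small $T$.

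\end{document}
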